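# RIGIDITY OF SKEW KERNELS IN MINTY'S THEOREM FOR (H, η)-MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The definition of an $(H,\eta)$-monotone operator $M$ postulates that $H+\lambda M$ is onto. We ask for which kernels $\eta$ this follows, as in Minty's theorem, from maximality of the graph of $M$. We assume that the Hilbert space has dimension at least two, that $\eta$ is skew and Lipschitz continuous, and that $H$ is Lipschitz continuous, strongly $\eta$-monotone and onto. In finite dimension, Minty's theorem holds if and only if $\eta(u,v)$ is a positive multiple of $\varphi(u)-\varphi(v)$ for a quasisymmetric homeomorphism $\varphi$. The same is true in infinite dimension under a regularity condition which all $C^1$ kernels satisfy. In finite dimension we also classify the kernels when the Lipschitz constant may grow with the base point. The condition is then that $\eta$ be bi-affine up to a positive factor and a change of variables.

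**AMS Subject Classification:** 47H05, 47J22, 49J40, 52A01

**Key Words:** $(H,\eta)$-monotone operator, Minty's theorem, resolvent operator, system of variational inclusions, quasisymmetric mapping

## 1. Introduction

In 1962, Minty [1] proved that a monotone operator $M$ on a Hilbert space $\mathcal H$ has no proper monotone extension if and only if $I+\lambda M$ is onto for all $\lambda>0$. Lee, Ansari and Yao [2] and Ding and Luo [3] replaced the difference $u-v$ in the definition of monotonicity by a kernel $\eta(u,v)$. To obtain resolvents for such kernels, Huang and Fang [4] and Fang, Huang and Thompson [5] made surjectivity part of the definition. Shen and Pang [6] used these resolvents in an Ishikawa type algorithm for the system

$$0\in F(a,b)+M(f(a)),\qquad 0\in G(a,b)+N(g(b)). \tag{1}$$

This leaves a basic question: for which kernels is the postulated surjectivity a consequence of maximality? Sufficient conditions for the existence of resolvents are known for $\eta$-subdifferentials [3], and for $\eta(u,v)=u-v$ with nonlinear $H$ [7]. The analogous question in CAT(0) spaces is studied in [8]. We know of no earlier necessary condition on $\eta$.

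In this paper, we answer the question for skew kernels, when $\dim\mathcal H\ge2$ and $H$ is Lipschitz continuous, strongly $\eta$-monotone and onto. For Lipschitz kernels, which are those used in [5, 6], Minty's theorem holds exactly when $\eta$-monotonicity is ordinary monotonicity after a change of variables (Theorem 4.2). So a kernel in this class either produces no operators beyond reparametrized maximal monotone ones, or produces maximal operators whose resolvents are not everywhere defined. In finite dimension no continuity of $\eta$ off the diagonal is assumed. In infinite dimension we assume that the direction of $\eta(\cdot,v)$ is continuous and takes every value.

The uniform Lipschitz bound is essential. If the constant may grow with the base point, then in finite dimension Minty's theorem holds exactly for the kernels which are bi-affine up to a positive factor and a change of variables (Theorem 4.1). An example is $u-v+u\times v$ on $\mathbb R^3$.

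The proof shows that Minty's theorem creates a system of lines in $\mathcal H$, and identifies this system with the lines of a convex set. For such embeddings in axiomatic convexity, see [9]. Our argument is direct and also recovers the kernel. It borrows the ideas of Ceva's theorem and of stresses and infinitesimal motions of frameworks. The sufficiency proofs use the argument of Debrunner and Flor [10] and a theorem of Kovalev [11].

## 2. Preliminaries

Let $\mathcal H$ be a real Hilbert space with $\dim\mathcal H\ge 2$, and let $\eta:\mathcal H\times\mathcal H\to\mathcal H$ and $H:\mathcal H\to\mathcal H$. We identify multi-valued operators with their graphs. As in Minty's theorem, their values may be empty. For vectors $x,y$, we write $x\sim y$ if $x=ty$ for some $t>0$.

**Definition 2.1.** An operator $M\subset\mathcal H\times\mathcal H$ is called:

(i) $\eta$-monotone if $\langle x-y,\eta(u,v)\rangle\ge0$ for all $(u,x),(v,y)\in M$;

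(ii) maximal if it is $\eta$-monotone and has no proper $\eta$-monotone extension;

(iii) $(H,\eta)$-monotone if it is $\eta$-monotone and $H+\lambda M$ is onto for every $\lambda>0$.

Note that in [4] the words "maximal $\eta$-monotone" mean (iii) with $H=I$, and not (ii). The following assumptions are in force throughout the paper.

**(A1)** $\eta$ is skew, that is, $\eta(u,v)=-\eta(v,u)$. For each $R>0$ there is $\tau_R$ such that $\|\eta(u,v)\|\le\tau_R\|u-v\|$ whenever $u\in\mathcal H$ and $\|v\|\le R$.

**(A2)** $H$ is onto, Lipschitz continuous with constant $L$, and strongly $\eta$-monotone, that is, $\langle Hu-Hv,\eta(u,v)\rangle\ge\gamma\|u-v\|^2$ for some $\gamma>0$.

As in [5, 6], $\eta$ is called Lipschitz continuous if $\tau_R$ can be chosen independently of $R$. The assumptions give $\gamma\|u-v\|\le\tau_R\|Hu-Hv\|$ for $\|v\|\le R$, so $H$ is a homeomorphism. In finite dimension, this estimate and invariance of domain show that surjectivity of $H$ is automatic.

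**Definition 2.2.** The kernel $\eta$ is said:

(i) to have the *Minty property* if every maximal operator is $(H,\eta)$-monotone;

(ii) to be *regular* if, for each $v$, the map $u\mapsto\eta(u,v)/\|\eta(u,v)\|$ is continuous from $\mathcal H\setminus\{v\}$ onto the unit sphere.

By Zorn's lemma, the Minty property implies that every $\eta$-monotone set lies in an $(H,\eta)$-monotone operator.

Both properties, and the conclusions of Theorems 4.1 and 4.2, are unaffected by multiplying $\eta$ by a positive symmetric function. They are also unaffected by replacing $\eta$, $M$, $H$ with $\eta(H^{-1}\cdot,H^{-1}\cdot)$, $M\circ H^{-1}$, $I$. Moreover, the cosine of the angle between $\eta(u,v)$ and $Hu-Hv$ is at least $\gamma/(L\tau_R)$ for $\|v\|\le R$. Therefore, **in the lemmas, in Section 3 and in the proofs of Theorems 4.1 and 4.2 we normalize so that**

$$H=I,\qquad \|\eta(u,v)\|=\|u-v\|,\qquad \langle\eta(u,v),u-v\rangle\ge\delta_R\|u-v\|^2\quad(\|v\|\le R), \tag{2}$$

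with $\delta_R>0$. If the original kernel is Lipschitz continuous, then $H$ is bi-Lipschitz and $\delta_R=\delta$ is independent of $R$. A regular kernel satisfying (2) is continuous in each variable.

**Lemma 2.1.** *(i) If $M$ is $(I,\eta)$-monotone, then $J=(I+M)^{-1}$ is single-valued and continuous, and $M$ is closed and maximal.*

*(ii) For fixed $v,x$, we have $\langle u-x,\eta(u,v)\rangle>0$ whenever $\|u\|$ is large enough.*

*(iii) If $S$ is bounded and $\eta(S\times S)$ lies in a finite-dimensional subspace $E$, then $S$ is relatively compact.*

*Proof.* If $\langle x-y,\eta(u,v)\rangle\ge0$ and $\|v\|\le R$, then (2) gives $\delta_R\|u-v\|\le\|(u+x)-(v+y)\|$. Hence $J$ is single-valued and continuous, and $M=\{(u,x):J(u+x)=u\}$ is closed. The same estimate shows that any pair which can be added to $M$ equals the element of $M$ with the same sum. This proves (i).

For (ii), the expression is at least $\delta_R\|u-v\|^2-\|v-x\|\|u-v\|$. For (iii), let $\Pi_E$ be the orthogonal projection onto $E$. Then (2) gives $\delta_R\|u-v\|\le\|\Pi_E(u-v)\|$ on $S$, so $S$ is totally bounded. □

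**Lemma 2.2.** *If $\dim\mathcal H<\infty$ and $\eta$ has the Minty property, then $\eta$ is regular.*

*Proof.* Fix $v$ and $x$, and put $D_x=\{u:\langle x,\eta(u,v)\rangle\ge0\}$. The set $(D_x\times\{x\})\cup\{(v,0)\}$ is $\eta$-monotone, so it has a closed $\eta$-monotone extension. Hence $D_x$ is closed.

Suppose that $u_k\to u$ and $\eta(u_k,v)\to\xi\ne\eta(u,v)$. These last two vectors have equal norms. Thus, for $x=\xi-\eta(u,v)$, we have $u_k\in D_x$ for large $k$ but $u\notin D_x$, a contradiction. So $\eta(\cdot,v)$ is continuous. By (2), the self-map $h\mapsto\eta(v+h,v)$ of the unit sphere is homotopic to the identity. It is therefore onto. □

**Remark 2.1.** In any dimension, a kernel satisfying (A1) and (A2) is regular if each $\eta(\cdot,v)$ is continuous, and is $C^1$ near $v$. Indeed, its derivative $D$ at $v$ satisfies
$$\langle H(v+h)-Hv,Dh\rangle\ge\gamma\|h\|^2-o(\|h\|^2).$$
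Thus $D$ is bounded below. Since $H$ is a homeomorphism, no nonzero vector is orthogonal to the range of $D$. So $D$ is invertible, and $\eta(\cdot,v)$ covers a neighbourhood of $0$.

We use two published results. The first is the local form of the fundamental theorem of projective geometry.

**Lemma 2.3.** (see [12]) *Let $n\ge2$. A continuous injective map from a connected open subset of $\mathbb{RP}^n$ into $\mathbb{RP}^n$ which sends collinear points to collinear points is induced by an invertible linear map.*

**Lemma 2.4.** (see [11]) *Let $\varphi:\mathcal H\to\mathcal H$ be nonconstant, and suppose that for some $\delta>0$*

$$\langle\varphi(u)-\varphi(v),u-v\rangle\ge\delta\|\varphi(u)-\varphi(v)\|\,\|u-v\|,\qquad u,v\in\mathcal H. \tag{3}$$

*Then $\varphi$ is quasisymmetric. That is, it is injective and there is a homeomorphism $\theta$ of $[0,\infty)$ such that, for $v\ne a$,*
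$$\|\varphi(u)-\varphi(a)\|\le\theta\Big(\frac{\|u-a\|}{\|v-a\|}\Big)\|\varphi(v)-\varphi(a)\|.$$

## 3. The Geometry of a Kernel with the Minty Property

In this section, $\eta$ is regular, has the Minty property and satisfies (2).

**Lemma 3.1.** *(i) If $S$ is a finite $\eta$-monotone set and $u\in\mathcal H$, then $S\cup\{(u,x)\}$ is $\eta$-monotone for some $x$.*

*(ii) If $\sum_i\lambda_i\eta(u,u_i)=0$, where the sum is finite and $\lambda_i\ge0$, then there are numbers $w_{ij}=w_{ji}\ge0$ such that*

$$\lambda_i\eta(u,u_i)=\sum_{j\ne i}w_{ij}\,\eta(u_j,u_i)\quad\text{for every } i. \tag{4}$$

*(iii) If $\eta(a,m)\sim\eta(m,b)\sim e\neq0$, then $\eta(a,b)\sim e$.*

*Proof.* (i) By Lemma 2.1(ii), the set $S\cup\{(v,v):\|v\|\ge R\}$ is $\eta$-monotone for large $R$. Let $M$ be an $(I,\eta)$-monotone extension. If $(v,y)\in M$ and $\|v+y\|\ge2R$, then $v=y$, because the resolvent is single-valued. Hence $\|y\|\le\|v\|+2R$ on $M$.

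Write $u=v_\lambda+\lambda y_\lambda$ with $(v_\lambda,y_\lambda)\in M$. Then $(1-\lambda)\|y_\lambda\|\le\|u\|+2R$. As $\lambda\to0$, it follows that $v_\lambda\to u$, and any weak cluster point $x$ of $y_\lambda$ has the required property.

(ii) Suppose that vectors $x_i$ satisfy $\langle x_i-x_j,\eta(u_i,u_j)\rangle\ge0$ for all $i<j$. By (i), there is $x$ with $\langle x_i-x,\eta(u_i,u)\rangle\ge0$ for all $i$. Therefore $\sum_i\lambda_i\langle x_i,\eta(u_i,u)\rangle\ge0$. By the Farkas lemma, this linear functional of $(x_i)$ equals $\sum_{i<j}w_{ij}\langle x_i-x_j,\eta(u_i,u_j)\rangle$ with $w_{ij}\ge0$. Comparing the coefficients of $x_i$ gives (4).

(iii) Apply (ii) at $m$ to the two points $a,b$. □

For $e\ne0$, an *$e$-line* is a set $\Lambda$ which is maximal subject to $\eta(\Lambda\times\Lambda)\subset\mathbb Re$. A *line* is an $e$-line for some $e$.

**Lemma 3.2.** *(i) The function $\langle\cdot,e\rangle$ maps each $e$-line homeomorphically onto $\mathbb R$.*

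*(ii) The only $e$-line through $a$ is $\{u:\eta(u,a)\in\mathbb Re\}$. In particular, two distinct points lie on exactly one line.*

*Proof.* Let $\|e\|=1$.

(i) Let $\Lambda$ be an $e$-line. By (2), the function $\langle\cdot,e\rangle$ is injective on $\Lambda$, and for $u,v\in\Lambda$ we have $\eta(u,v)\sim e$ exactly when $\langle u-v,e\rangle>0$. This function has no maximum on $\Lambda$. Indeed, if $v$ were a maximum point, regularity would give $u$ with $\eta(u,v)\sim e$, and by Lemma 3.1(iii) we could add $u$ to $\Lambda$. Likewise it has no minimum.

Let $M$ be an $(I,\eta)$-monotone extension of $\Lambda\times e^\perp$, with resolvent $J$. If $(u,x)\in M$, then $\langle x-y,\eta(u,v)\rangle\ge0$ for all $v\in\Lambda$ and $y\perp e$. So $\eta(u,v)\in\mathbb Re$, and $u\in\Lambda$ by maximality. Taking $v$ on each side of $u$ gives $x\perp e$. Hence $t\mapsto J(te)$ is a continuous inverse of $\langle\cdot,e\rangle|_\Lambda$.

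(ii) We must show that $\eta(a,u),\eta(a,v)\in\mathbb Re$ implies $\eta(v,u)\in\mathbb Re$. Suppose not. By Lemma 3.1(iii), after changing the sign of $e$ if necessary, we have

$$\eta(a,u)\sim\eta(a,v)\sim e,\qquad d:=\eta(v,u)\notin\mathbb Re. \tag{5}$$

*Claim. If (5) holds, $e'=-\alpha e-\beta d$ with $\alpha,\beta>0$, and $\eta(a',u)\sim e'$, then $\eta(a,a')\sim e$.*

Let $\Gamma$ be a closed half of an $e$-line, starting at $u$ and containing $a$. Let $\Gamma'$ be a closed half of an $e'$-line, starting at $u$ and containing $a'$. The vectors $e,e',d$ are pairwise independent, so $\Gamma\cap\Gamma'=\{u\}$ and $v\notin\Gamma\cup\Gamma'$.

Call $b\in\Gamma$ *special* if $\eta(b,v)\sim e$, and call $b'\in\Gamma'$ special if $\eta(b',v)\sim e'$. The special points form closed sets which do not contain $u$, and $a$ is special.

Let $b\in\Gamma\setminus\{u\}$ and $b'\in\Gamma'\setminus\{u\}$. The vectors $\eta(b,u),\eta(b',u),\eta(v,u)$ satisfy a linear relation with positive coefficients. By (4), there are $w,w_1,w_2\ge0$ with
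$$e\sim w\,\eta(b,b')+w_1\eta(b,v),\qquad e'\sim w\,\eta(b',b)+w_2\eta(b',v).$$
If $w=0$, both points are special. Consequently, if $b$ is special and $b'$ is not, then $\eta(b,b')\in\mathbb Re$. If $b'$ is special and $b$ is not, then $\eta(b,b')\in\mathbb Re'$.

Suppose that $\Gamma'$ has a special point, and let $b,b'$ be the first special points of $\Gamma,\Gamma'$. Approaching $b'$ from the side of $u$ gives $\eta(b,b')\in\mathbb Re$. Approaching $b$ in the same way gives $\eta(b,b')\in\mathbb Re'$. This is impossible, since $b\ne b'$. Thus $\Gamma'$ has no special point, and $\eta(a,\cdot)$ maps $\Gamma'$ into $\mathbb Re\setminus\{0\}$. The claim follows from the connectedness of $\Gamma'$.

Now let $\varepsilon>0$ and choose $v'$ with $\eta(v',u)\sim-e-\varepsilon d$. By the claim, (5) holds with $v'$ in place of $v$. Apply the claim to $v'$ and the vector
$$e''=-e-2(-e-\varepsilon d)=e+2\varepsilon d.$$
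Every $z$ with $\eta(z,u)\sim e''$ then satisfies $\eta(a,z)\sim e$, and hence $\langle z,e\rangle<\langle a,e\rangle$. On the other hand, for $R\geq\|u\|$ and small $\varepsilon$, (2) gives $\langle z-u,e\rangle\ge\frac12\delta_R\|z-u\|$ for all such $z$. By (i) these points form an unbounded set, which is a contradiction. □

For $a\neq b$, we write $[a,b]$ and $(a,b)$ for the closed and open segments of the line through $a$ and $b$. Thus $m\in(a,b)$ exactly when $\eta(a,m)\sim\eta(m,b)$.

**Lemma 3.3.** *(i) Given $u_0,\dots,u_n$, there is a compact set which contains a solution $u$ of $\sum_i\lambda_i\eta(u,u_i)=0$ for every choice of $\lambda_i>0$.*

*(ii) Let $a,b,c$ not lie on one line. For $m\in(a,b)$ we have $\eta(m,c)\sim\eta(a,c)+t\,\eta(b,c)$ with $t>0$, and every $t>0$ occurs.*

*Proof.* (i) We may assume that $\sum_i\lambda_i=1$. Let $V$ be the span of the vectors $\eta(u_i,u_j)$. Let $J$ be the resolvent of an $(I,\eta)$-monotone extension of $\{u_0,\dots,u_n\}\times V^\perp$. For every $z$,
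$$\eta(Jz,u_i)\in V,\qquad\langle z-Jz,\eta(Jz,u_i)\rangle\ge0.$$
Define continuous maps from $V$ to $V$ by
$$y(z)=\sum_i\lambda_i\eta(Jz,u_i),\qquad\Phi(z)=z-\Pi_VJz+y(z).$$
Then $\langle\Phi(z),y(z)\rangle\ge\|y(z)\|^2$. Choose $R$ such that $\langle u,\eta(u,u_i)\rangle>0$ for all $i$ whenever $\|u\|\ge R$.

Suppose that $\Phi(z)=-sz$ with $s\ge0$. If $\|Jz\|\ge R$, then $\langle z,y(z)\rangle\ge\langle Jz,y(z)\rangle>0$. This gives $0<\|y(z)\|^2\le-s\langle z,y(z)\rangle\le0$, which is absurd. Hence $\|Jz\|<R$, and so $\|z\|\le R':=2R+\max_i\|u_i\|$.

By Brouwer's theorem, applied on a ball of $V$ of radius larger than $R'$, the map $\Phi$ has a zero $z$. There $\|z\|\le R'$ and $y(z)=0$. The compact set $J(\{z\in V:\|z\|\le R'\})$ has the required property.

(ii) Let $K$ be the closed convex cone generated by the independent vectors $\eta(a,c)$ and $\eta(b,c)$. Put $Z=\{m\in[a,b]:\eta(m,c)\in K\}$. This set is closed and contains $a$ and $b$.

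Take distinct $a',b'\in Z$, and apply (i) to $a',b',c$ with weights $1,1,\varepsilon$. By (4), the solutions $u_\varepsilon$ satisfy $\eta(u_\varepsilon,c)\in K$. A cluster point $u$ as $\varepsilon\to0$ satisfies $\eta(u,a')+\eta(u,b')=0$, so $u\in Z\cap(a',b')$. Thus $Z$ has no gaps, and $Z=[a,b]$.

A point of $(a,b)$ lies on neither of the lines joining $c$ to $a$ and to $b$, so both coefficients are positive. Every $t>0$ occurs by continuity. □

Call a nonempty set $P$ *$\eta$-affine* if it contains the line through any two of its points. For $c\in P$, put
$$T_cP=\{t\,\eta(u,c):t\ge0,\ u\in P\}.$$
By Lemmas 3.2 and 3.3(ii), $T_cP$ is a linear subspace and $P=\{u:\eta(u,c)\in T_cP\}$.

Conversely, $\{u:\eta(u,c)\in V\}$ is $\eta$-affine for every subspace $V$. Indeed, for three distinct points of a line missing $c$, the three vectors $\eta(\cdot,c)$ satisfy a linear relation with nonzero coefficients. It follows that the $\eta$-affine set generated by $c,u_1,\dots,u_n$ has $T_cP=\operatorname{span}\{\eta(u_i,c)\}$.

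Suppose that $\dim T_cP=n<\infty$ and $c'\in P\setminus\{c\}$. Completing $\eta(c',c)$ to a basis shows that $P$ is generated by $c,c'$ and $n-1$ further points. So $\dim T_{c'}P\le n$, and equality holds by symmetry. We call $n$ the *dimension* of $P$. Such a set $P$ is closed.

A *frame* of $P$ is a family $u_0,\dots,u_n$ which generates $P$. For each $i$, the vectors $\eta(u_j,u_i)$, $j\ne i$, then form a basis of $T_{u_i}P$. The *open simplex* of the frame is the set $U$ of all $u\in P$ such that, for every $i$, the coordinates of $\eta(u,u_i)$ in this basis are all positive. It is open in $P$. By Lemma 3.3(ii), it contains $[u,v]$ and $(u,u_i)$ whenever $u,v\in U$.

**Lemma 3.4.** *Let $P$ be $\eta$-affine of dimension $n$, where $2\le n<\infty$.*

*(i) If $u_0,\dots,u_n$ is a frame and $\sum_i\lambda_i\eta(m,u_i)=0$ with all $\lambda_i>0$, then $m$ lies in its open simplex.*

*(ii) Any three points of $P$ lie in one open simplex.*

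*Proof.* (i) By (4), $m\in P$, and it suffices to show that all $w_{ij}>0$. If $w_{ij}=0$, then $m$ lies in the $\eta$-affine set $P'$ generated by the points $u_k$, $k\ne j$. The given relation yields $\eta(u_j,m)\in T_mP'$, so $u_j\in P'$. This contradicts $\dim P=n$.

(ii) Given a frame, choose $m$ as in (i), using Lemma 3.3(i). Choose $u_i'$ with $u_i\in(m,u_i')$. The vectors $\eta(m,u_i')\sim\eta(m,u_i)$ satisfy a relation with positive coefficients. By (4), the $\eta$-affine set generated by the $u_i'$ contains $m$, and hence all $u_i$. So the $u_i'$ form a frame. Its open simplex contains $m$ by (i), and hence all $u_i$.

Three points which are not on a line are part of a frame. For three points on a line, the two outer ones are part of a frame and the third lies between them. □

The next lemma is the main step. Let $e_0,\dots,e_n$ be the standard basis of $\mathbb R^{n+1}$, let $S^n$ be the unit sphere, and put $O=(0,\infty)^{n+1}$.

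**Lemma 3.5.** *Let $U$ be the open simplex of a frame $u_0,\dots,u_n$, where $n\ge2$. There are a homeomorphism $\psi:U\to S^n\cap O$ and a skew bilinear map $\omega:\mathbb R^{n+1}\times\mathbb R^{n+1}\to\mathcal H$ such that*

$$\eta(u,v)\sim\omega(\psi(u),\psi(v)) \tag{6}$$

*for all $u,v\in U$.*

*Proof.* Choose $m$ with $\sum_i\eta(m,u_i)=0$. The corresponding numbers $w_{ij}$ in (4) are positive by Lemma 3.4(i). Define $\omega(e_j,e_i)=w_{ij}\eta(u_j,u_i)$ for $j\neq i$, and $\omega(e_i,e_i)=0$. Say that $p\in O$ *represents* $u$ if
$$\eta(u,u_i)\sim\omega(p,e_i)\quad\text{for all } i.$$
In that case $u\in U$, and $u$ determines $p$ up to a factor. Also $p$ determines $u$, as the common point of two distinct lines through $u_0$ and $u_1$. Since $\sum_ip_i\omega(p,e_i)=0$, the vectors $\eta(u,u_i)$ satisfy a relation with positive coefficients. The vector $(1,\dots,1)$ represents $m$.

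*Step 1: every $p\in O$ represents a point.* Suppose that $p$ represents $u$, and let $v\in(u,u_k)$. By Lemma 3.3(ii),
$$\eta(v,u_i)\sim\omega(q^i,e_i),\qquad\text{where } q^k=p \text{ and } q^i=p+t_ie_k,\ t_i>0\ \ (i\ne k).$$
We show that the $t_i$ are equal.

Since $\eta(u,v)\sim\eta(u,u_k)$, we may replace $u_k$ by $v$ in the positive relation at $u$. Then (4) shows that $\eta(u,v)$ is a nonnegative combination of the vectors $\eta(u_i,v)$, $i\ne k$. As $\eta(u,v)\sim\eta(v,u_k)$, we obtain $\sum_i\lambda_i\eta(v,u_i)=0$ with $\lambda_i\ge0$ and $\lambda_k>0$.

Write $\lambda_i\eta(v,u_i)=\mu_i\omega(q^i,e_i)$. The symmetry of the coefficients in (4), now applied at $v$, gives
$$\mu_iq^i_j=\mu_jq^j_i\qquad(i\ne j).$$
For $i,j\ne k$, this says that $\mu_i=cp_i$ with one constant $c$. For $j=k$, it then gives $c(p_k+t_i)=\mu_k>0$. So the $t_i$ have a common value $t$, and $p+te_k$ represents $v$.

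By Lemma 3.3(ii), every $t>0$ occurs. Starting from $(1,\dots,1)$ and increasing one coordinate at a time, we reach a multiple of any $p\in O$.

*Step 2: every $u\in U$ is represented.* Choose $p_1,\dots,p_n>0$ so that $\omega(p,e_0)\sim\eta(u,u_0)$. Let $V$ be the hyperplane of $T_{u_1}P$ on which the coordinates along $\eta(u_0,u_1)$ and $\eta(u_2,u_1)$ have the same ratio as they have for $\eta(u,u_1)$. Choose $p_0>0$ so that $\omega(p,e_1)\in V$.

Then $u$ and the point represented by $p$ lie on one line through $u_0$. Both also lie in the $\eta$-affine set $\{z:\eta(z,u_1)\in V\}$, which does not contain $u_0$. Hence they coincide.

Let $\psi(u)$ be the unit vector representing $u$. The map $\psi$ is a bijection of $U$ onto $S^n\cap O$. It is continuous, because the ratios of its coordinates are read off from the vectors $\eta(u,u_i)$.

*Step 3: (6) holds up to sign.* Let $u\ne v$, $p=\psi(u)$ and $q=\psi(v)$. Take any real skew bilinear form $\beta$ on $\mathbb R^{n+1}$. For each $i$, the vectors $\omega(e_j,e_i)$, $j\ne i$, are independent. So there is $x_i\in\mathcal H$ with
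$$\langle x_i,\omega(\cdot,e_i)\rangle=\beta(\cdot,e_i).$$
Skewness gives $\langle x_i-x_j,\omega(e_i,e_j)\rangle=0$. Thus $\{(u_i,x_i)\}$ is $\eta$-monotone. Using Lemma 3.1(i) twice, we add pairs $(u,x)$ and $(v,y)$ to it.

The numbers $\langle x-x_i,\omega(p,e_i)\rangle$ are nonnegative. Their sum with weights $p_i$ is $\langle x,\omega(p,p)\rangle-\beta(p,p)=0$. So they all vanish. Arguing in the same way at $v$, we get
$$\langle x,\omega(p,\cdot)\rangle=\beta(p,\cdot),\qquad\langle y,\omega(q,\cdot)\rangle=\beta(q,\cdot).$$

The ranges of $\omega(p,\cdot)$ and $\omega(q,\cdot)$ are $T_uP$ and $T_vP$. Hence $\eta(u,v)=\omega(p,r)=\omega(q,s)$ for some $r,s$ which do not depend on $\beta$. Therefore
$$0\le\langle x-y,\eta(u,v)\rangle=\beta(p,r)-\beta(q,s).$$
Since $\beta$ is arbitrary, $p\wedge r=q\wedge s$. As $p$ and $q$ are independent, $r\in\operatorname{span}\{p,q\}$. So
$$\eta(u,v)=t(u,v)\,\omega(p,q)\quad\text{with } t(u,v)\ne0.$$

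*Step 4: continuity of $\psi^{-1}$, and the sign.* The positive relation at each point of $U$ and Lemma 2.1(ii) show that $U$ is bounded. By Step 3 and Lemma 2.1(iii), it is relatively compact. If $\psi(v_k)\to\psi(u)$, then every cluster point of $(v_k)$ lies on the lines joining $u$ to $u_0$ and to $u_1$. So $v_k\to u$, and $\psi$ is a homeomorphism.

Since $n\ge2$, the set $U\setminus\{u\}$ is connected, and the continuous function $t(u,\cdot)$ has constant sign on it. For the point $v\in(u,u_0)$ represented by $p+e_0$, we have
$$\eta(u,v)\sim\eta(u,u_0)\sim\omega(p,p+e_0).$$
Thus the sign is positive. □

**Theorem 3.1.** *Let $\eta$ be regular and have the Minty property. Let $P$ be $\eta$-affine of dimension $n$, where $2\le n<\infty$. Then there are an open convex cone $C\subset\mathbb R^{n+1}\setminus\{0\}$, a homeomorphism $\psi:P\to S^n\cap C$, and a skew bilinear map $\omega$ such that (6) holds for all $u,v\in P$.*

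*Proof.* By a *chart* we mean a triple $(U,\psi,\omega)$ from Lemma 3.5, up to a linear change of coordinates in $\mathbb R^{n+1}$ and a positive factor in $\omega$.

In a chart, $\omega(\cdot,\psi(v))$ has rank $n$ and kernel $\mathbb R\psi(v)$. Hence three points of $U$ lie on a line exactly when their images are linearly dependent. The intersection of two open simplices is open, and it is connected because it contains segments. By Lemma 2.3, two overlapping charts therefore satisfy $\psi'\sim A\psi$ on $U\cap U'$ for an invertible matrix $A$. The sign is constant by connectedness.

Change coordinates in the second chart so that $\psi'=\psi$ on $U\cap U'$. Then $\omega'(p,q)\sim\omega(p,q)$ for $p,q$ in an open cone. Fix $q$ in this cone. The polynomial identity $\omega'(p,q)\wedge\omega(p,q)=0$ extends to all $p$. Since $\omega(\cdot,q)$ has rank at least two, it follows that $\omega'(\cdot,q)=c(q)\omega(\cdot,q)$ with $c(q)>0$. Skewness gives $c(p)=c(q)$. So we can also arrange that $\omega'=\omega$.

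Fix a chart $(U_0,\psi_0,\omega)$ and a point $o\in U_0$. Adjust every chart containing $o$ in this way, so that it agrees with the fixed one. Any two adjusted charts agree near $o$. Their transition matrix is therefore a positive scalar, and they agree on their whole intersection.

By Lemma 3.4(ii), any two points of $P$ lie together in a chart containing $o$. The charts thus define a continuous, open and injective map $\psi:P\to S^n$ which satisfies (6). The open cone $C=\{t\psi(u):t>0,\ u\in P\}$ is convex, because any two of its points lie in the convex cone of one chart. □

## 4. Characterization of the Minty Property and Systems of Variational Inclusions

**Theorem 4.1.** *Let $2\le n=\dim\mathcal H<\infty$, and assume (A1) and (A2). Then $\eta$ has the Minty property if and only if there are a homeomorphism $\varphi$ of $\mathcal H$ onto an open convex subset of $\mathbb R^n$ and a skew map $b:\mathbb R^n\times\mathbb R^n\to\mathcal H$, affine in each variable, such that*
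$$\eta(u,v)\sim b(\varphi(u),\varphi(v)),\qquad u,v\in\mathcal H.$$

*Proof.* Suppose that $\eta$ has the Minty property. By Lemma 2.2, Theorem 3.1 applies to $P=\mathcal H$. Choose a linear functional $\ell$ which is positive on $C$, and identify the hyperplane $\{\ell=1\}$ with $\mathbb R^n$. Take $\varphi=\psi/\ell(\psi)$, and let $b$ be the restriction of $\omega$.

For the converse we follow [10]. Let $M$ be maximal and $z\in\mathcal H$. For $(v,y)\in M$, put
$$D(v,y)=\{u:\langle y+u-z,\eta(v,u)\rangle\ge0\}.$$
This set is closed by the representation of $\eta$, and bounded by Lemma 2.1(ii).

Take finitely many $(v_i,y_i)\in M$, a convex combination $p=\sum_i\lambda_i\varphi(v_i)$, and $u=\varphi^{-1}(p)$. Then
$$\sum_i\lambda_i\langle y_i+u-z,b(\varphi(v_i),p)\rangle=\frac12\sum_{i,j}\lambda_i\lambda_j\langle y_i-y_j,b(\varphi(v_i),\varphi(v_j))\rangle\ge0.$$
So $u\in D(v_i,y_i)$ for some $i$ with $\lambda_i>0$. By the Knaster–Kuratowski–Mazurkiewicz lemma and compactness, all the sets $D(v,y)$ have a common point $u$. Maximality gives $(u,z-u)\in M$. Thus $I+M$ is onto, and the same argument applies to the maximal operator $\lambda M$. □

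We now come to the main result, which concerns Lipschitz kernels.

**Theorem 4.2.** *Let $\dim\mathcal H\ge2$, assume (A1) and (A2), and let $\eta$ be Lipschitz continuous. The following statements are equivalent:*

*(i) $\eta$ is regular and has the Minty property;*

*(ii) there is a map $\varphi:\mathcal H\to\mathcal H$ such that*

$$\eta(u,v)\sim\varphi(u)-\varphi(v),\qquad u,v\in\mathcal H. \tag{7}$$

*If $\dim\mathcal H<\infty$, regularity can be omitted from (i).*

*When (ii) holds, $\varphi$ is a quasisymmetric homeomorphism of $\mathcal H$ onto itself, unique up to a positive factor and an additive constant. The $(H,\eta)$-monotone operators are then exactly the operators $A\circ\varphi$ with $A$ maximal monotone.*

*Proof.* The assertion about finite dimension is Lemma 2.2.

*(i) implies (ii).* Let $P$ be an $\eta$-affine set containing $0$, of finite dimension $n\ge2$. Take $C,\psi,\omega$ from Theorem 3.1, and let $E$ be the finite-dimensional span of the values of $\omega$. We first show that $C$ is a half-space.

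Let $p\in\partial C\setminus\{0\}$, and choose $u_k\in P$ with $\psi(u_k)\to p/\|p\|$. Since $P$ is closed and $p\notin C$, Lemma 2.1(iii) shows that $\|u_k\|\to\infty$. We may assume that $\Pi_Eu_k/\|u_k\|\to d$. By (2) and (6), for every $v\in P$,
$$\langle\omega(\psi(u_k),\psi(v)),u_k-v\rangle\ge\delta\,\|\omega(\psi(u_k),\psi(v))\|\,\|u_k-v\|.$$
Here $\delta$ is independent of $v$, because the kernel is Lipschitz continuous. Dividing by $\|u_k\|$ and passing to the limit, we obtain

$$\langle\omega(p,q),d\rangle\ge\delta\|\omega(p,q)\| \tag{8}$$

for all $q\in C$. Since $\omega(p,p)=0$, inequality (8) extends to the closure of $C+\mathbb Rp$, which is the tangent cone of $\overline C$ at $p$.

Call $p$ *smooth* if this tangent cone is a half-space $\{\ell_p\ge0\}$. Smooth points are dense in $\partial C$, because convex functions are differentiable almost everywhere. At a smooth point, apply (8) to $q$ and $-q$ for $q\in\ker\ell_p$. This gives $\omega(p,q)=0$, so that

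$$\omega(p,\cdot)=\ell_p(\cdot)\,a_p \tag{9}$$

for some $a_p\in\mathcal H$. For $q\in C$, the points $p+q$ and $q$ lie on different rays of $C$. Hence $\omega(p,q)=\omega(p+q,q)\ne0$, and $a_p\ne0$.

Fix a smooth point $p$, and suppose that the relatively open set $Y=\partial C\cap\{\ell_p>0\}$ is nonempty. For smooth $p'\in Y$, (9) and skewness give
$$\ell_{p'}(p)\,a_{p'}=-\ell_p(p')\,a_p\ne0.$$
Thus $a_{p'}\in\mathbb Ra_p$ and $p\notin\ker\ell_{p'}$. Consider the subspace
$$W=\{r:\omega(r,\mathbb R^{n+1})\subset\mathbb Ra_p\}.$$
It contains $p$ and, by density, all of $Y$. It therefore contains the tangent hyperplane $\ker\ell_{p'}$ of $\partial C$ at a smooth point $p'\in Y$. So $W=\mathbb R^{n+1}$, which contradicts $n\ge2$.

Hence $\partial C\subset\ker\ell$, where $\ell=\ell_p$, and $C=\{\ell>0\}$. Every nonzero point of $\ker\ell$ is now smooth. By (9), $\omega$ vanishes on $\ker\ell\times\ker\ell$. Put $\chi=\psi/\ell(\psi)$ and $\varphi_P(u)=\omega(\chi(u),\chi(0))$. For $u,v\in P$,
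$$\eta(u,v)\sim\omega(\chi(u)-\chi(v),\chi(v))=\omega(\chi(u)-\chi(v),\chi(0))=\varphi_P(u)-\varphi_P(v).$$

Suppose that $\varphi'$ also satisfies (7) on $P$ and vanishes at $0$. Then $\varphi'(u)=c(u)\varphi_P(u)$ with $c(u)>0$. By (7), $c(u)=c(v)$ whenever $\varphi_P(u)$ and $\varphi_P(v)$ are independent. Since $n\ge2$, the factor $c$ is constant on $P\setminus\{0\}$.

Fix a two-dimensional $\eta$-affine set $P_0$ containing $0$. For each finite-dimensional $\eta$-affine set $P\supset P_0$, scale $\varphi_P$ so that it agrees with $\varphi_{P_0}$ on $P_0$. These sets form a directed family with union $\mathcal H$. By the uniqueness just proved, the maps $\varphi_P$ are compatible, and they define a map $\varphi$ satisfying (7).

*(ii) implies (i) and the final assertions.* By (2) and (7), $\varphi$ is injective and satisfies (3). By Lemma 2.4 it is quasisymmetric. In particular, it is a homeomorphism onto its range, it is bounded on bounded sets, and $\|\varphi(u)\|\to\infty$ as $\|u\|\to\infty$.

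We use three standard facts [13]:

- An everywhere defined continuous monotone map is maximal monotone.
- Its sum with any maximal monotone operator is maximal monotone.
- A maximal monotone operator whose inverse is bounded on bounded sets is onto.

The first and third facts show that $\varphi$ is onto. Thus $\eta$ is regular, and uniqueness of $\varphi$ follows as above.

Put $B=\varphi^{-1}$. By (7), an operator $M$ is maximal exactly when $A=M\circ B$ is maximal monotone in the usual sense. In that case $B+\lambda A$ is maximal monotone. For $(p,y),(p_0,y_0)\in A$, inequality (3) gives
$$\|(Bp+\lambda y)-(Bp_0+\lambda y_0)\|\ge\delta\|Bp-Bp_0\|.$$
The right side tends to infinity with $\|p\|$. So $B+\lambda A$ is onto, and hence so is $I+\lambda M=(B+\lambda A)\circ\varphi$. This proves the Minty property. Together with Lemma 2.1(i), it also gives the description of the $(H,\eta)$-monotone operators. □

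Under (7), $\eta$-monotonicity of $M$ is the same as monotonicity of the pair $(M,\varphi)$ in the sense used in [14]. For the system (1), Theorem 4.2 gives the following alternative.

**Corollary 4.1.** *Assume (A1) and (A2). Let $\eta$ be Lipschitz continuous, and regular if $\dim\mathcal H=\infty$. Exactly one of the following holds.*

*(i) There is a homeomorphism $\varphi$ satisfying (7). For all maximal $M,N$, the resolvents $(H+\lambda M)^{-1}$ and $(H+\lambda N)^{-1}$ are everywhere defined, and (1) has the form*
$$0\in F(a,b)+A_1(\varphi(f(a))),\qquad0\in G(a,b)+A_2(\varphi(g(b))),$$
*with $A_1,A_2$ maximal monotone.*

*(ii) There are a maximal operator $M$ and $z\in\mathcal H$ such that (1) has no solution for $F(a,b)=Ha-z$, $G(a,b)=Hb$, $f=g=I$ and $N=0$.*

*Proof.* If $\eta$ has the Minty property, Theorem 4.2 gives (i), and the system in (ii) is always solvable. Otherwise (i) fails, and $H+\lambda M$ omits a point $z$ for some maximal $M$ and some $\lambda>0$. Then $\lambda M$ and $z$ give (ii). □

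For $H=I$, the data in (ii) satisfy all the hypotheses of [6, Theorem 3.1] other than those on $M$, with $\rho=\lambda=1$ and small $\theta_1,\theta_2$. So in this case the surjectivity assumed in that theorem can be replaced by maximality only for kernels of the form (7).

**Corollary 4.2.** *Under the hypotheses of Corollary 4.1, a kernel $\eta(u,v)=k(u-v)$ has the Minty property if and only if there is a bounded invertible linear operator $T$ such that $k(h)\sim Th$ for all $h$.*

*Proof.* Sufficiency follows from Theorem 4.2. Conversely, take $\varphi$ in (7) with $\varphi(0)=0$. Each translate of $\varphi$ also satisfies (7), so uniqueness gives
$$\varphi(u+a)=\varphi(a)+c(a)\varphi(u)=\varphi(u)+c(u)\varphi(a).$$
For $a\ne0$, choose $u$ with $\varphi(u)$ independent of $\varphi(a)$. This gives $c(a)=1$. Hence $\varphi$ is an additive homeomorphism, and so it is linear. □

**Example 4.1.** On $\mathbb R^2$, let $H=I$ and $k(h)=(h_1,\,h_2+\varepsilon\sin h_2)$, where $0<\varepsilon<1$. The kernel $k(u-v)$ is analytic, Lipschitz continuous and satisfies (A1) and (A2). Since $k(h)=h$ when $h_2\in\pi\mathbb Z$, an operator $T$ as in Corollary 4.2 would be scalar. But $k(1,1)$ is not parallel to $(1,1)$. So Minty's theorem fails, however small $\varepsilon$ is.

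**Example 4.2.** On $\mathbb R^3$, let $H=I$ and $\eta(u,v)=u-v+u\times v$. Then
$$\langle\eta(u,v),u-v\rangle=\|u-v\|^2,\qquad\|\eta(u,v)\|\le(1+\|v\|)\|u-v\|.$$
By Theorem 4.1, $\eta$ has the Minty property. For independent $u,v$, the vectors $\eta(u,0)$, $\eta(v,0)$, $\eta(u,v)$ are independent, so (7) is impossible. Thus the Lipschitz assumption cannot be removed from Theorem 4.2.

**Remark 4.1.** Kernels which are not skew are not covered by these results. We also do not know whether regularity follows from the Minty property in infinite dimension.
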